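\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\DMM}{D^{\mathrm{MM}}}

\title{The Exact Number of Distinguishable Distributions\\
for Universal Hypothesis Testing\\
via an Antichain Inequality for Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many distributions a mismatched universal test with $d$ features can distinguish on an observation space of size $m$. Huang and Meyn measured this by the maximum number of \emph{$\eps$-distinguishable distributions} in a $d$-dimensional exponential family, and gave bounds of order $m^{\lfloor d/2\rfloor}$ and $m^{d+1}$. The results are as follows:
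\begin{enumerate}
\item[(i)] For all $d<m$, the maximum equals the largest face number of the cyclic $d$-polytope on $m$ points.
\item[(ii)] For $d\ge2$, a family attains the maximum if and only if its $m$ feature vectors are the vertices of a simplicial neighborly polytope.
\item[(iii)] Both results follow from an inequality for antichains of faces of a polytope, which contains the Upper Bound Theorem and Sperner's theorem as special cases.
\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Universal Hypothesis Testing}

Let $Z_1,\dots,Z_n$ be i.i.d.\ observations from a finite set $\Z$ of size $m$, with empirical distribution $\Gamma^n$. A universal test must decide whether their marginal is a given distribution $\pi^0$, with little knowledge of the alternative. Hoeffding's test \cite{hoe} compares the Kullback-Leibler divergence $D(\Gamma^n\|\pi^0)$ with a threshold. Its error exponent is optimal. However, under $\pi^0$ the variance of $nD(\Gamma^n\|\pi^0)$ tends to $\frac12(m-1)$, and many samples are needed when $m$ is large \cite{unn}.

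\subsection{Mismatched Universal Test}

The mismatched test \cite{abb,unn} uses the data only through $d$ \emph{features} $\psi_1,\dots,\psi_d\colon\Z\to\mathbb{R}$. We assume that $\mathbf{1},\psi_1,\dots,\psi_d$ are linearly independent, so that $1\le d\le m-1$, and we write $\cF$ for the span of the features. The test statistic is $\DMM_\cF(\Gamma^n\|\pi^0)$, where
\[
\DMM_\cF(\mu\|\pi)=\sup_{f\in\cF}\bigl(\langle\mu,f\rangle-\log\langle\pi,e^f\rangle\bigr)
\]
and $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. The limiting variance is now $\frac12d$. Moreover, $\DMM_\cF$ agrees with $D$ on each exponential family
\[
\cE(\nu,\cF)=\bigl\{\nu e^f/\langle\nu,e^f\rangle: f\in\cF\bigr\},
\]
where $\nu$ is a distribution with full support.

The cost of a small $d$ therefore depends on how many very different distributions such a family can hold. Huang and Meyn \cite{hm} expressed this through an integer $\bar N(d)$, whose definition is recalled in Section~\ref{s:dis}. With $s=\lfloor d/2\rfloor$, a notation we keep throughout, they proved \cite[Prop.~2.4]{hm}
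\begin{equation}\label{e:hm}
\Bigl(\frac{m}{es}\Bigr)^{s}\le\bar N(d)\le\Bigl(\frac{em}{d+1}\Bigr)^{d+1}.
\end{equation}

\subsection{Contributions of this paper}

In Section~\ref{s:dis} we replace \eqref{e:hm} by the identity
\[
\bar N(d)=\max_{1\le k\le d}c_k,
\]
where $c_k$ is the number of faces with $k$ vertices of the cyclic polytope. We also describe all optimal choices of features. The main step, carried out in Section~\ref{s:anti}, is a sharp bound on the size of an \emph{antichain} of faces of a polytope, that is, a collection of faces none of which contains another.

The closest earlier work is that of Rauh, Kahle and Ay \cite{rka}. They use the classical correspondence \cite{bn} between faces of a polytope and supports of limits of an exponential family. From McMullen's Upper Bound Theorem \cite{mcm} they conclude that cyclic polytopes give the largest number of supports. They do not consider $\bar N(d)$, but their observation readily yields
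\begin{equation}\label{e:ubt}
\max_{1\le k\le d}c_k\le\bar N(d)\le\sum_{k=1}^dc_k.
\end{equation}
Our choice of features, and the order of growth $m^s$, should thus be credited to these sources. The two sides of \eqref{e:ubt} differ by a factor of order $\sqrt d$ when $m$ is large. The Upper Bound Theorem does not close this gap, since it treats one dimension at a time, while an antichain may mix faces of all dimensions.

Our proof uses algebraic shifting. The idea of studying subcomplexes of a simplicial polytope by shifting them into one explicit complex is due to Kalai \cite{kal91}, who used it for his generalized upper bound theorem. Bj\"orner \cite{bjo} proved a related comparison theorem for simplicial polytopes. These results carry a comparison with a cyclic polytope from one dimension to another. Here we need a sharp linear inequality between consecutive face numbers of an arbitrary subcomplex, and we derive it from a correlation inequality on Kalai's complex. To our knowledge the resulting antichain bound has not appeared before, even for the cyclic polytope itself.

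\section{Distinguishable Distributions}\label{s:dis}

This section relates the counting problem to polytopes and states the results. They are deduced from Section~\ref{s:anti} in the Appendix.

\subsection{Exponential Families and Polytopes}

Associate with each $z\in\Z$ its feature vector $y^z=(\psi_1(z),\dots,\psi_d(z))$. The convex hull $Q$ of these vectors is a $d$-dimensional polytope. For a face $G$ of $Q$, put $S(G)=\{z:y^z\in G\}$. The following is standard; see \cite[Prop.~8]{rka}.

\begin{lemma}\label{t:supp}
The supports of the distributions in the closure of $\cE(\nu,\cF)$ are exactly the sets $S(G)$, where $G$ ranges over the nonempty faces of $Q$, including $Q$.
\end{lemma}

A $d$-polytope is \emph{simplicial} if its proper faces are simplices, and \emph{neighborly} if every set of at most $s$ vertices is the vertex set of a face. For $d\ge2$, the \emph{cyclic polytope}, with vertices $(z,z^2,\dots,z^d)$ for $z\in[m]=\{1,\dots,m\}$, has both properties. In every simplicial neighborly $d$-polytope with $m$ vertices, the number of faces with $k$ vertices, $0\le k\le d$, is
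\begin{equation}\label{e:ck}
c_k=\sum_{j=0}^{s}g_j\left[\binom{d+1-j}{d+1-k}-\binom{j}{d+1-k}\right],
\end{equation}
where $g_0=1$ and $g_j=\binom{m-d-2+j}{j}$ for $j\ge1$ \cite{bjo}, \cite[Ch.~8]{zie}. In particular $c_k=\binom mk$ for $k\le s$. For $d=1$ we take \eqref{e:ck} as the definition, so that $c_1=2$.

\subsection{The Number of Distinguishable Distributions}

We recall the definitions of \cite{hm}. For a distribution $\pi$ and $\eps>0$, let
\[
F^\eps(\pi)=\{z:\pi(z)\ge\max_{z'}\pi(z')-\eps\}.
\]
\begin{itemize}
\item $\pi$ is \emph{$\eps$-extremal} if $\pi(F^\eps(\pi))\ge1-\eps$.
\item $\pi$ and $\pi'$ are \emph{$\eps$-distinguishable} if neither of $F^\eps(\pi)$, $F^\eps(\pi')$ contains the other.
\item $N(\cE)$ is the largest $N$ such that, for all sufficiently small $\eps$, the family $\cE$ contains $N$ distributions that are $\eps$-extremal and pairwise $\eps$-distinguishable.
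\item $\bar N(d)$ is the maximum of $N(\cE)$ over the $d$-dimensional exponential families on $\Z$.
\end{itemize}

The main result evaluates this maximum and identifies the maximizers:

\begin{theorem}\label{t:main}
For all $1\le d\le m-1$,
\begin{equation}\label{e:main}
\bar N(d)=\max_{1\le k\le d}c_k.
\end{equation}
With $\Z=[m]$, the maximum is attained by the features $\psi_l(z)=z^l$, for every $\nu$. If $d\ge2$, then $N(\cE(\nu,\cF))=\bar N(d)$ if and only if $Q$ is simplicial and neighborly and has $m$ vertices.
\end{theorem}

For example, $\bar N(2)=m$, $\bar N(3)=3m-6$, $\bar N(4)=m(m-3)$, and $\bar N(m-1)=\binom{m}{\lfloor m/2\rfloor}$. The upper bound does not depend on the near-uniformity built into $\eps$-extremality. The proof shows that it holds for any collection in the closure of $\cE$ with $D(\pi\|\pi')=\infty$ for all ordered pairs $\pi\ne\pi'$.

The growth of $\bar N(d)$ in the various regimes can now be read off:

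\begin{corollary}\label{t:growth}
\begin{enumerate}
\item For fixed $d$ and $m\to\infty$, we have $\bar N(d)\sim\kappa_dm^s/s!$, where
\[
\kappa_{2s}=\binom{s}{\lceil s/2\rceil},\quad
\kappa_{2s+1}=\binom{s}{\lceil s/2\rceil}+\binom{s+1}{\lceil s/2\rceil}.
\]
\item If $3d\le2m-4$, then
\[
\frac1{d+1}\le\frac{\bar N(d)}{2^{\lceil d/2\rceil}\binom{m-\lceil d/2\rceil-2}{s}}\le d+2.
\]
\item Let $m\to\infty$ with $d/m\to\alpha$. Then $\bar N(d)/\bar N(m-1)$ tends to $1$ if $\alpha>2/3$, and tends to $0$ exponentially fast if $\alpha<2/3$.
\end{enumerate}
\end{corollary}

The case $d=m-1$ is the Hoeffding test. Thus, by this measure, the threshold for matching the Hoeffding test is two thirds of its features.

In the definition of $\bar N(d)$ the family is fixed before $\eps$ tends to zero. This order of quantifiers is essential:

\begin{proposition}\label{t:fixed}
For each $0<\eps<1/m$ there is a $d$-dimensional exponential family, depending on $\eps$, that contains at least $m^{d-1}/d^d$ distributions that are $\eps$-extremal and pairwise $\eps$-distinguishable.
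\end{proposition}

For $d\ge3$ and large $m$ this exceeds $\bar N(d)$. Hence \eqref{e:main} cannot be obtained from a bound that holds for all families at a fixed $\eps$.

\section{Antichains of Faces via\\ Algebraic Shifting}\label{s:anti}

The upper bound in Theorem~\ref{t:main} rests on the following inequality.

\begin{proposition}\label{t:lym}
Let $Q$ be any $d$-polytope with at most $m$ vertices, and let $\cG$ be an antichain of nonempty proper faces of $Q$. Then
\begin{equation}\label{e:lym}
\sum_{G\in\cG}\frac1{c_{1+\dim G}}\le1.
\end{equation}
In particular, $|\cG|\le\max_kc_k$.
\end{proposition}

When $\cG$ consists of all faces of one dimension, \eqref{e:lym} is the Upper Bound Theorem. When $m=d+1$ it is the LYM inequality, which implies Sperner's theorem \cite{eng}.

\subsection{Pulling and Shifting}

A \emph{complex} $K$ is a finite collection of sets closed under taking subsets. We write $K_k$ for its members of size $k$. A complex on $[m]$ is \emph{shifted} if it is closed under replacing an element of a set by a smaller element not in that set. Let $\Delta=\Delta(d,m)$ be the complex whose maximal members are the $d$-sets $S\subset[m]$ such that
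\begin{equation}\label{e:facet}
i\in[m]\setminus S\ \Longrightarrow\ \{j:i<j\le d+2-i\}\subseteq S.
\end{equation}

We use two published results. The first is obtained by pulling the vertices one after another \cite{egk}, \cite[Sec.~5.2]{gru}.

\begin{lemma}[Pulling]\label{t:pull}
The boundary of a $d$-polytope $Q$ has a triangulation $T$, on the vertex set of $Q$, such that every proper face of $Q$ is a union of simplices of $T$, and $T$ is isomorphic to the boundary complex of a simplicial $d$-polytope.
\end{lemma}

The second is due to Kalai \cite{kal91,kal02} and depends on the hard Lefschetz theorem, as applied by Stanley \cite{sta}.

\begin{lemma}[Kalai]\label{t:kalai}
We have $|\Delta_k|=c_k$ for $0\le k\le d$. If $K$ is a subcomplex of the boundary complex of a simplicial $d$-polytope with at most $m$ vertices, then there is a shifted complex $L\subseteq\Delta$ with $|L_k|=|K_k|$ for all $k$.
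\end{lemma}

Here $L$ is the symmetric algebraic shifting of $K$ in characteristic zero. This operation preserves face numbers and inclusions, takes the boundary of any such polytope into $\Delta$, and takes the boundary of the cyclic polytope to $\Delta$. These facts are also set out in \cite[Sec.~3]{bn10} and \cite[Sec.~4]{mur}.

The complex $\Delta$ is easiest to handle through complements. For $S\subset[m]$, let $u(S)=(u_1(S),u_2(S),\dots)$ list the elements of $[m]\setminus S$ in increasing order.

\begin{lemma}\label{t:delta}
Let $m\ge d+2$, $1\le k\le d$ and $q=d+1-k$. A $k$-set $S$ belongs to $\Delta$ if and only if
\[
u_q(S)+u_{q+1}(S)\ge d+3.
\]
\end{lemma}

\begin{IEEEproof}
Condition \eqref{e:facet} says that any two distinct elements outside $S$ have sum at least $d+3$. This is the claim for $k=d$. Among the $d$-sets containing a given $k$-set $S$, both $u_1$ and $u_2$ are maximized by adjoining the $q-1$ smallest missing elements. They then equal $u_q(S)$ and $u_{q+1}(S)$.
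\end{IEEEproof}

\subsection{A Correlation Inequality}

We show next that the smallest missing element of a random member of $\Delta_k$ is nonnegatively correlated with every increasing event. The difficulty is the constraint in Lemma~\ref{t:delta}, under which a small $u_q$ forces a large $u_{q+1}$. The main idea is that, given $u_{q+1}$, the range of $u_q$ is an interval whose center does not depend on $u_{q+1}$.

\begin{lemma}\label{t:cov}
Let $m\ge d+2$ and $2\le k\le d$. Let $U=u(S)$, with $S$ uniform on $\Delta_k$. Let $\chi$ be a $\{0,1\}$-valued function on the increasing $(m-k)$-tuples in $[m]$ that is nondecreasing in the coordinatewise order. Then
\[
\Cov\bigl(U_1,\chi(U)\bigr)\ge0.
\]
If $k\le d-1$, then equality holds only when $\chi(U)$ is almost surely constant.
\end{lemma}

\begin{IEEEproof}
We use two elementary facts.

(a) Two nondecreasing functions of one real random variable have nonnegative covariance. If the first is strictly increasing and the covariance is zero, then the second is almost surely constant. This is Chebyshev's association inequality.

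(b) A uniform $j$-subset of an integer interval, listed in increasing order, increases stochastically in the coordinatewise order when either endpoint is raised. Indeed, take a uniform $j$-subset of $\{x,\dots,x'+1\}$. If it contains $x'+1$, replace that element by a uniformly chosen unused one. The result is uniform on the $j$-subsets of $\{x,\dots,x'\}$ and is coordinatewise no larger. The left endpoint is handled by reflection.

Put $q=d+1-k$, $A=U_q$ and $B=U_{q+1}$. By Lemma~\ref{t:delta}, the only constraint on $U$ is $A+B\ge d+3$. Given $(A,B)=(a,b)$, the entries below $a$ thus form a uniform $(q-1)$-subset of $[a-1]$, and the entries above $b$ form an independent uniform $(m-d-2)$-subset of $\{b+1,\dots,m\}$. It follows that
\begin{equation}\label{e:mean}
\Ex[U_1\mid A,B]=A/q.
\end{equation}
It also follows that $B\le d+2$, and that given $B=b$ the law of $A$ is proportional to
\begin{equation}\label{e:law}
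w(a)=\binom{a-1}{q-1},\qquad d+3-b\le a\le b-1.
\end{equation}

For all $q\le a<b\le d+2$, whether or not $a+b\ge d+3$, let $\varphi(a,b)$ be the average of $\chi$ over the increasing tuples with $u_q=a$ and $u_{q+1}=b$. Then $\Ex[\chi(U)\mid A,B]=\varphi(A,B)$, and by (b) the function $\varphi$ is nondecreasing in the coordinatewise order. Define
\[
\bar a=\Ex[A],\qquad h(b)=\varphi\bigl(\min\{\lceil\bar a\rceil,b-1\},\,b\bigr).
\]
The function $h$ is nondecreasing. Conditioning on $(A,B)$ and using \eqref{e:mean}, we obtain
\begin{equation}\label{e:three}
\Cov\bigl(U_1,\chi(U)\bigr)=I_1+(I_2+I_3)/q,
\end{equation}
where
\begin{align*}
I_1&=\Ex\bigl[\Cov(U_1,\chi(U)\mid A,B)\bigr],\\
I_2&=\Ex\bigl[(A-\bar a)(\varphi(A,B)-h(B))\bigr],\\
I_3&=\Cov\bigl(\Ex[A\mid B],\,h(B)\bigr).
\end{align*}
We show that each term is nonnegative.

\emph{The term $I_1$.} If $q=1$, then $U_1=A$ and $I_1=0$. If $q\ge2$, condition on $A=a$, $B=b$ and $U_1=x$. The entries strictly between $x$ and $a$ form a uniform $(q-2)$-subset of $\{x+1,\dots,a-1\}$. The entries above $b$ are independent of these, with a law that does not involve $x$. By (b), $\Ex[\chi(U)\mid A,B,U_1]$ is nondecreasing in $U_1$. By (a), each conditional covariance in $I_1$ is nonnegative.

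\emph{The term $I_2$.} If $A\ge\bar a$, then $A\ge\lceil\bar a\rceil$, so $\varphi(A,B)\ge h(B)$. If $A\le\bar a$, then $A\le\min\{\lceil\bar a\rceil,B-1\}$, so $\varphi(A,B)\le h(B)$. Hence $I_2\ge0$, and $I_2=0$ only if $\varphi(A,B)=h(B)$ almost surely.

\emph{The term $I_3$.} The interval in \eqref{e:law} has center $x_0=(d+2)/2$ for every $b$. Split it into classes $\{x_0-t,x_0+t\}$ with $t\ge0$, and discard the classes of zero weight. The $w$-weighted mean of a class is
\begin{equation}\label{e:class}
x_0+t\,\frac{1-\rho_t}{1+\rho_t},\qquad\rho_t=\frac{w(x_0-t)}{w(x_0+t)}.
\end{equation}
Since $w$ is nondecreasing, $\rho_t$ lies in $[0,1]$ and is nonincreasing in $t$. So the mean in \eqref{e:class} is nondecreasing in $t$. Raising $b$ by one, within the support of $B$, adjoins one new outermost class of positive weight. Therefore $\Ex[A\mid B]$ is nondecreasing in $B$, and $I_3\ge0$ by (a).

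This proves the inequality. Now let $k\le d-1$, so that $q\ge2$. Suppose that \eqref{e:three} vanishes and that $\chi(U)$ is not almost surely zero. Since $q\ge2$, we have $\rho_t<1$ for $t>0$. The class means are then strictly increasing, and so is $\Ex[A\mid B]$. From $I_3=0$ we conclude that $h(B)$ is constant, and from $I_2=0$ that $\varphi(A,B)$ is constant.

To find the constant, consider the largest tuple $u^*=(k+1,\dots,m)$. It has $\chi(u^*)=1$ and $(u^*_q,u^*_{q+1})=(d+1,d+2)$, and it is the only tuple with first entry $k+1$. Condition on the event $(A,B)=(d+1,d+2)$, which has positive probability. By $I_1=0$ and (a), the conditional mean of $\chi(U)$ given $U_1$ is constant, and it equals $1$ at $U_1=k+1$. Thus $\varphi(d+1,d+2)=1$, and $\chi(U)=1$ almost surely.
\end{IEEEproof}

\subsection{The Antichain Inequality}

The correlation inequality gives a comparison between consecutive face numbers:

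\begin{lemma}\label{t:shadow}
Let $K$ be a subcomplex of the boundary complex of a simplicial $d$-polytope with at most $m$ vertices. Then
\[
1\ge\frac{|K_1|}{c_1}\ge\frac{|K_2|}{c_2}\ge\dots\ge\frac{|K_d|}{c_d}.
\]
If $m\ge d+2$, $2\le k\le d-1$ and $0<|K_k|<c_k$, then $|K_{k-1}|/c_{k-1}>|K_k|/c_k$.
\end{lemma}

\begin{IEEEproof}
The bound $|K_1|\le c_1$ is clear. Fix $2\le k\le d$. If $m=d+1$, then $c_k=\binom mk$, and the claim is the double count $k|K_k|\le(m-k+1)|K_{k-1}|$.

Let $m\ge d+2$, and take $L$ from Lemma~\ref{t:kalai}. For a $k$-set $R$, put $\chi(u(R))=1$ if $R\in L$, and $\chi(u(R))=0$ otherwise. Raising an entry of $u(R)$ amounts to lowering an element of $R$. One can pass from a tuple to any larger one by raising its entries one at a time, starting with the last. Since $L$ is shifted, $\chi$ is therefore nondecreasing.

For a $(k-1)$-set $S$, let $S^+=S\cup\{u_1(S)\}$. Then $u_i(S^+)=u_{i+1}(S)$, so Lemma~\ref{t:delta} shows that $S\in\Delta$ if and only if $S^+\in\Delta$. For a given $k$-set $R$, the solutions of $S^+=R$ are the $u_1(R)-1$ sets $R\setminus\{i\}$ with $i<u_1(R)$. They all belong to $L$ if $R$ does. With $U$ as in Lemma~\ref{t:cov}, we thus have
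\begin{align*}
c_{k-1}&=c_k\,\Ex[U_1-1],\\
|L_{k-1}|&\ge c_k\,\Ex[(U_1-1)\chi(U)],\\
|L_k|&=c_k\,\Ex[\chi(U)].
\end{align*}
Consequently,
\[
\frac{|L_{k-1}|}{c_{k-1}}-\frac{|L_k|}{c_k}\ge\frac{c_k}{c_{k-1}}\,\Cov\bigl(U_1,\chi(U)\bigr).
\]
Both assertions now follow from Lemma~\ref{t:cov}.
\end{IEEEproof}

It remains to pass to a triangulation and sum over the levels, as in the classical proof of the LYM inequality.

\begin{IEEEproof}[Proof of Proposition~\ref{t:lym}]
Take $T$ from Lemma~\ref{t:pull}, and identify each simplex with its vertex set. For each $G\in\cG$ choose $\sigma_G\in T$ that lies in $G$ and has $1+\dim G$ vertices. Then $G$ is the intersection of $Q$ with the affine hull of $\sigma_G$, so $\sigma_G\subseteq\sigma_{G'}$ implies $G\subseteq G'$. Hence the $\sigma_G$ are distinct and form an antichain.

Let $p_k$ be the number of $\sigma_G$ of size $k$. Let $K^{(k)}$ be the complex of all subsets of those $\sigma_G$ that have size at least $k$, and put $\tau_k=|K^{(k)}_k|$. Then $\tau_d=p_d$, and the antichain property gives $|K^{(k)}_{k-1}|=\tau_{k-1}-p_{k-1}$. Lemma~\ref{t:shadow}, applied to $K^{(k)}$, yields
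\begin{equation}\label{e:step}
\frac{\tau_{k-1}-p_{k-1}}{c_{k-1}}\ge\frac{\tau_k}{c_k},\qquad2\le k\le d.
\end{equation}
Summing over $k$, we obtain $\sum_{k=1}^dp_k/c_k\le\tau_1/c_1\le1$.
\end{IEEEproof}

\section{Numerical Comparison}

Table~\ref{tab} compares \eqref{e:main} with the earlier bounds for an observation space of size $m=100$. The values of $\bar N(d)$ are exact, and the other entries are rounded.

\begin{table}[h]
\centering
\caption{Bounds and exact values for $m=100$}\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{r|r|r|r|r}
$d$ & lower \eqref{e:hm} & $\bar N(d)$ & upper \eqref{e:ubt} & upper \eqref{e:hm}\\ \hline
2 & $3.7\times10^1$ & $100$ & $2.0\times10^2$ & $7.4\times10^{5}$\\
4 & $3.4\times10^2$ & $9{,}700$ & $2.0\times10^4$ & $4.7\times10^{8}$\\
6 & $1.8\times10^3$ & $460{,}850$ & $1.2\times10^6$ & $1.3\times10^{11}$\\
8 & $7.2\times10^3$ & $20{,}914{,}250$ & $5.7\times10^7$ & $2.1\times10^{13}$\\
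10 & $2.2\times10^4$ & $623{,}741{,}700$ & $2.0\times10^9$ & $2.1\times10^{15}$
\end{tabular}
\end{table}

Two points are worth noting:
\begin{enumerate}
\item The optimal supports are in general not facets. For $d=4,6,8,10$, the maximum in \eqref{e:main} occurs at $k=3,4,6,7$, respectively.
\item The formula gives the least number of features for a prescribed number of distributions. Since $\bar N(7)=1{,}295{,}232$, the smallest $d$ with $\bar N(d)\ge10^6$ is seven.
\end{enumerate}

\section{Conclusions}

We have determined $\bar N(d)$ for every number of features and every size of the observation space, together with the optimal families for $d\ge2$. The underlying fact is that no antichain of faces of any polytope is larger than the largest level of the corresponding cyclic polytope. Two questions are left open: the order of growth when the features may depend on $\eps$, as in Proposition~\ref{t:fixed}, and whether \eqref{e:lym} can be proved without the hard Lefschetz theorem.

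\appendix

Throughout the Appendix, $c^*=\max_{1\le k\le d}c_k$. Note that $c^*\ge2$.

\subsection{Proof of the lower bound in Theorem~\ref{t:main}}

We approximate uniform distributions on faces. The first lemma is immediate from the definitions.

\begin{lemma}\label{t:near}
Let $0<\eps<1/m$. If $\pi$ is sufficiently close to the uniform distribution on a set $S$, then $F^\eps(\pi)=S$ and $\pi$ is $\eps$-extremal.
\end{lemma}

\begin{lemma}\label{t:unif}
Let $G$ be a nonempty proper face of $Q$ such that the vectors $y^z$, $z\in S(G)$, are distinct and affinely independent. Then the uniform distribution on $S(G)$ lies in the closure of $\cE(\nu,\cF)$.
\end{lemma}

\begin{IEEEproof}
By affine independence there is an affine function $\ell_0$ with $\ell_0(y^z)=-\log\nu(z)$ for $z\in S(G)$. Let $\ell_1$ be an affine function that is zero on $G$ and negative on $Q\setminus G$. The distribution proportional to $\nu(z)\exp\{\ell_0(y^z)+\beta\ell_1(y^z)\}$ belongs to the family, and has the required limit as $\beta\to\infty$.
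\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound]
Let $d\ge2$, and let $Q$ be simplicial and neighborly with $m$ vertices, as it is for $\psi_l(z)=z^l$. Choose $k$ with $c_k=c^*$. Lemma~\ref{t:unif} applies to each of the $c^*$ faces with $k$ vertices, and the corresponding sets $S(G)$ are distinct $k$-sets. By Lemma~\ref{t:near}, $N(\cE)\ge c^*$. For $d=1$, take $\psi_1(z)=z$ and use the two endpoints of $Q$.
\end{IEEEproof}

\subsection{Proof of the upper bound in Theorem~\ref{t:main}}

\begin{lemma}\label{t:reduce}
If $N(\cE)\ge N\ge2$, then $Q$ has an antichain of $N$ nonempty proper faces.
\end{lemma}

\begin{IEEEproof}
Take $\eps_t\to0$. For each $t$, choose $\pi^{1,t},\dots,\pi^{N,t}\in\cE$ that are $\eps_t$-extremal and pairwise $\eps_t$-distinguishable. After passing to a subsequence, the sets $S_i=F^{\eps_t}(\pi^{i,t})$ do not depend on $t$. The values of $\pi^{i,t}$ on $S_i$ differ by at most $\eps_t$, and their sum is at least $1-\eps_t$. So $\pi^{i,t}$ converges to the uniform distribution on $S_i$.

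By Lemma~\ref{t:supp}, $S_i=S(G_i)$ for a nonempty face $G_i$. The $S_i$ are pairwise incomparable, and hence so are the $G_i$. Since $N\ge2$, none of them is $Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
Lemma~\ref{t:reduce} and Proposition~\ref{t:lym} give $N(\cE)\le c^*$ for every $d$-dimensional family $\cE$.
\end{IEEEproof}

Allowing $\nu$ to have zeros would not change $\bar N(d)$. Such a family is either a single distribution, or has some dimension $d'\le d$ on a support of size $m'<m$. In the latter case $\Delta(d',m')\subseteq\Delta(d,m)$ by \eqref{e:facet} and Lemma~\ref{t:delta}, so the bound $c^*$ still applies.

\subsection{Proof of the equality case in Theorem~\ref{t:main}}

The proof of the lower bound shows that the stated condition on $Q$ is sufficient. For necessity we first locate the maximum.

\begin{lemma}\label{t:peak}
If $d\ge3$ and $c_k=c^*$, then $\lceil d/2\rceil\le k\le d-1$.
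\end{lemma}

\begin{IEEEproof}
In a simplicial $d$-polytope, the link of a face with $k\le d-1$ vertices is the boundary of a $(d-k)$-polytope, so it has at least $d+1-k$ vertices. Hence $(k+1)c_{k+1}\ge(d+1-k)c_k$, which gives $c_{k+1}>c_k$ for $k<d/2$. Also $2c_{d-1}=dc_d$, so $c_{d-1}>c_d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity]
Let $d\ge2$ and $N(\cE)=c^*$. By Lemma~\ref{t:reduce}, $Q$ has an antichain $\cG$ of $c^*$ nonempty proper faces. If $m=d+1$, then $Q$ is a simplex and there is nothing to prove. If $d=2$, then $c^*=m$. Proposition~\ref{t:lym}, applied with the actual number of vertices of the polygon $Q$, then shows that this number is $m$.

Assume $d\ge3$ and $m\ge d+2$, and keep the notation of the proof of Proposition~\ref{t:lym}. Since $|\cG|=c^*$, equality holds in \eqref{e:lym} and in each instance of \eqref{e:step}, and $c_k=c^*$ whenever $p_k>0$. Let $k$ be the largest index with $p_k>0$, so that $\tau_k=p_k$. By Lemma~\ref{t:peak}, $2\le\lceil d/2\rceil\le k\le d-1$. The strict part of Lemma~\ref{t:shadow}, applied to $K^{(k)}$, now forces $p_k=c_k$.

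Applying Lemma~\ref{t:shadow} to $T$, we find that $|T_j|=c_j$ for all $j\le k$. Thus $Q$ has $m$ vertices, every set of at most $s$ vertices belongs to $T$, and every member of $T_k$ is one of the $\sigma_G$.

A $(k-1)$-simplex lies in at most one $(k-1)$-dimensional face of $Q$. So a face $G\in\cG$ of dimension $k-1$ contains no member of $T_k$ other than $\sigma_G$, and is therefore the simplex spanned by $\sigma_G$. Every smaller member of $T$ is contained in a member of $T_k$. We conclude that every member of $T$ of size at most $k$ is the vertex set of a face of $Q$. In particular, $Q$ is neighborly.

Suppose that some facet of $Q$ is not a simplex. It then contains two adjacent members $R\cup\{v\}$ and $R\cup\{v'\}$ of $T_d$. Within the hyperplane of the facet, $v$ and $v'$ lie on opposite sides of the affine hull of $R$. The $d+1$ points of $R\cup\{v,v'\}$ therefore satisfy an affine dependence in which $v$ and $v'$ have positive coefficients.

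Let $X_+$ and $X_-$ be the sets of points with positive and negative coefficients. A face of $Q$ containing either set contains the other, so neither is the vertex set of a face. Neighborliness gives $|X_+|\ge s+1$. Since $X_-\subseteq R$ belongs to $T$, we also have $|X_-|\ge k+1$. Then
\[
d+1\ge|X_+|+|X_-|\ge s+\lceil d/2\rceil+2=d+2,
\]
a contradiction. Hence $Q$ is simplicial.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{t:growth}}

1) For fixed $d$ we have $g_j\sim m^j/j!$. With $q=d+1-k$, the coefficient of $g_s$ in \eqref{e:ck} is $\binom{s}{q-1}$ if $d=2s$, and $\binom{s}{q-1}+\binom{s+1}{q-1}$ if $d=2s+1$. Each of these binomial coefficients is largest at $q-1=\lceil s/2\rceil$.

2) Summing \eqref{e:ck} gives
\[
\sum_{k=0}^dc_k=\sum_{j=0}^sg_j(2^{d+1-j}-2^j).
\]
The $j$th term on the right lies between $W_j=2^{d-j}g_j$ and $2W_j$. If $3d\le2m-4$, then $W_j/W_{j-1}=(m-d-2+j)/(2j)\ge1$ for $1\le j\le s$. Hence $W_s/(d+1)\le c^*\le2(s+1)W_s$, which implies the claim.

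3) Let $\alpha<2/3$, and put $M=m-\lceil d/2\rceil-2$. Then $2^{-m}W_s=2^{-M-2}\binom Ms$. This is exponentially small in $m$, because $s/M\to\alpha/(2-\alpha)<1/2$. The claim follows from 2) and the bound $\bar N(m-1)\ge2^m/(m+1)$.

Let $\alpha>2/3$ and $k=\lfloor m/2\rfloor$. We may assume $k\le d\le m-2$. Since $c_k\le c^*\le\binom mk$, it suffices to show that a uniform $k$-set $S\subset[m]$ belongs to $\Delta$ with probability tending to one. Let $Y$ count the elements of $\{1,\dots,\lceil d/2\rceil\}$ outside $S$. If $Y\le d-k$, then $u_{d+1-k}(S)\ge\lceil d/2\rceil+1$, and $S\in\Delta$ by Lemma~\ref{t:delta}.

The variable $Y$ is hypergeometric, with mean $(\alpha/4+o(1))m$ and variance at most $m$, while $d-k=(\alpha-\frac12+o(1))m$. Since $\alpha/4<\alpha-\frac12$, Chebyshev's inequality completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{t:fixed}}

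Let $J=\lfloor(m-1)/d\rfloor$, and write $\Z$ as the disjoint union of $[d]\times[J]$ and a nonempty set $\Z_0$. Let $\nu$ be uniform. For $\beta>1$, put $\psi_l(l,j)=-\beta^{2j}$ for $j\in[J]$, and $\psi_l=0$ elsewhere. These features, together with $\mathbf{1}$, are linearly independent.

For $x\in\{0,\dots,J\}^d$, let $f_x=\sum_l\beta^{-2x_l-1}\psi_l$ and
\[
S_x=\Z_0\cup\{(l,j):j\le x_l\}.
\]
Then $-1/\beta\le f_x\le0$ on $S_x$, and $f_x\le-\beta$ elsewhere. As $\beta\to\infty$, the distribution $\pi_x$ proportional to $e^{f_x}$ tends to the uniform distribution on $S_x$. By Lemma~\ref{t:near} we can fix $\beta$, depending on $\eps$, so that every $\pi_x$ is $\eps$-extremal with $F^\eps(\pi_x)=S_x$.

Distinct vectors $x$ with the same coordinate sum give incomparable sets $S_x$. There are $dJ+1\le m$ possible sums, so one of them is shared by at least $(J+1)^d/m\ge m^{d-1}/d^d$ vectors. \hfill$\blacksquare$

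\end{document}
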